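# When Does Decoupling Prevent Error Propagation? A Sharp Threshold for Repeated Cold-Start Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decoupled recommender fits each new user or item to its existing model and leaves that model unchanged. We ask whether errors stay under control when this step is repeated. We consider a rank-$r$ model with independent, bounded, continuously distributed factors and Gaussian rating noise of level $\sigma$. Newcomers arrive in cohorts. Each receives a permanent profile, computed from its side information, a bounded number of ratings with random members of the previous cohort, and their profiles. In the limit of large cohorts, we find the exact fraction of new user–item pairs that the best such recommender predicts to within $O(\sigma)$, uniformly in time. If users and items arrive with $k_1$ and $k_2$ ratings, and side information leaves $r_1$ and $r_2$ of their coordinates undetermined, this fraction is one when $r_1/(k_1+1)+r_2/(k_2+1)<1$ and zero otherwise. When the sum exceeds one, any positive noise causes errors of constant size within $O(\log(1/\sigma))$ cohorts. Without side information, decoupling therefore needs exactly $2r$ ratings per newcomer. By comparison, $r$ suffice without noise, and $r+1$ suffice in a suitably growing system that may revise its old estimates.

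**Index Terms**—Recommender systems, cold-start problem, error propagation, matrix completion, phase transition

## 1 Introduction

Every user and every item of a recommender system was once new. Refitting a factorization at each arrival is expensive, so a common practice is to hold the existing factors fixed and fit the newcomer to them [2], [3]. Barjasteh et al. [1] made such a separation a design principle. Their algorithm DecRec first completes the ratings of the warm users and items, and then transfers the result to the cold ones through side information. They argue that a joint fit lets the errors of the two stages feed each other, and that decoupling stops this.

Their argument concerns one round. In a running system the round is repeated, and today's estimated users become the reference for tomorrow's items. This raises the question that we study: *When can a decoupled recommender keep its error at the noise level, however many rounds it runs?*

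We answer it for the random model of Section 3, in the limit of large cohorts. The recommender knows the model, may store profiles of any size, and has unlimited computing power. Its only restriction is that a newcomer's profile depends on the newcomer's own data and on the permanent profiles of its rating partners.

Theorem 5.1 expresses the sustainable fraction of accurate predictions through the maximizer of an explicit polynomial. It allows any bounded distribution of the number of ratings, including newcomers with none. When the maximizer is unique there is a dichotomy. That fraction of predictions can be kept within $O(\sigma)$ indefinitely, and on the rest the error of every decoupled recommender grows exponentially until it has constant size.

With a fixed number of ratings and no side information, the threshold is $2r$. Between $r$ and $2r-2$ ratings, folding-in is exact without noise, yet every decoupled method fails under arbitrarily small noise. In a growing system with $r+1$ ratings per newcomer and $r\ge3$, we show that revising old estimates removes this failure. In that regime, decoupling is the cause of error propagation.

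**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes a stable decoupled algorithm. Section 5 states and proves the main theorem, Section 6 applies it to three scenarios, and Section 7 concludes.

## 2 Related Research

**One round of cold start.** Recent work gives guarantees for completion with inexact side information [4], minimax rates for one new item [5], and perturbation bounds for one folding-in step [6]. These results do not follow errors through repeated rounds. We take from [1] the question and the splitting of a factor into explained and unexplained parts. We do not use its Theorem 5.1, which cannot hold as printed. A rank-one matrix whose left factor is orthogonal to the user subspace, and whose right factor lies in the item subspace, makes that bound zero, although DecRec cannot output such a matrix.

**Sequential completion.** Factors are propagated through the rating graph in [7], noisy streaming columns are treated in [8], and noise in sequential lateration is analyzed in [9]. Moukarzel [10] observed that minimally rigid networks can amplify perturbations exponentially. We know of no earlier sharp stability threshold that holds for all estimators in this setting.

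**Rigidity of random trees.** The closest mathematical work is by Peled [11], who builds on Bordenave, Lelarge and Salez [12]. He computes the dimension of the square-summable infinitesimal motions of Galton–Watson frameworks, and shows that a regular tree in $\mathbb R^d$ has none exactly when its degree is at least $2d$. Our Lemma 5.2 is a two-type, inner-product counterpart of that calculation, and we claim little novelty for it. Our formula is an area rule of the kind known in coding theory [13].

Infinitesimal rigidity describes the limit $\sigma\to0$ at a fixed depth. Our contribution is the opposite order of limits, with the noise fixed and the depth unbounded. Bias, rare gross errors and nonlinear estimators then all have to be controlled.

**Reconstruction on trees.** Related thresholds are known for discrete labels on trees [14] and on random acyclic graphs [15]. Our lower bound integrates by parts as in the van Trees inequality [16].

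## 3 The Setting

Users have type $1$, items have type $2$, and $\bar i=3-i$. An entity $w$ of type $i$ has a factor $\xi_w\in\mathbb R^r$ and a feature vector $f_w$, possibly empty. The pair $z_w=(\xi_w,f_w)$ has a density $\mu_i$ that has bounded support and is continuous almost everywhere. Fix $B\ge1$ with $|\xi_w|\le B$.

Let $E_i\subseteq\mathbb R^r$ be a subspace of dimension $r_i\ge1$, with orthogonal projection $P_i$. The *side information* of $w$ is $(f_w,\ \xi_w-P_i\xi_w)$. The features may be correlated with the hidden part $P_i\xi_w$, so noisy side information is covered. We also write $E_w,P_w,r_w$ for $E_i,P_i,r_i$.

Entities arrive in cohorts $0,1,2,\dots$, each with at least $N$ users and $N$ items. Cohort $0$ is warm: its vectors $z_w$ are known exactly. A later entity $w$ is paired with $K_w$ uniformly random entities of the opposite type from the previous cohort. Each pair yields a rating
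$$y_{wc}=\langle\xi_w,\xi_c\rangle+\sigma g_{wc},\qquad g_{wc}\sim\mathcal N(0,1),\quad 0<\sigma\le1 .$$
For type $i$, the number $K_w$ is distributed as a variable $K_i\in\{0,\dots,\Delta\}$ with $\Pr(K_i\ge r_i)>0$. All the $z_w$, $K_w$ and $g_{wc}$ are independent.

**Definition 3.1.** A *decoupled recommender* gives each newcomer a permanent *profile*. This is an arbitrary, possibly randomized, function of its side information, its $K_w$ ratings and the profiles of its partners. The profile of a warm entity is $z_w$.

To test it, take a user $u$ and an item $v$ of cohort $t\ge1$, and form a prediction $\hat y$ of their rating $y$ from their two profiles. Let $\mathrm{Acc}_N(t,\sigma,\rho)$ be the supremum of $\Pr(|\hat y-y|\le\rho)$ over decoupled recommenders.

Call the partners of a newcomer its *children*. Except with probability at most $4t\Delta^{2t}/N$, the descendants of $u$ and $v$ form two disjoint trees. Hence $\mathrm{Acc}_N$ is within this amount of a limit $\mathrm{Acc}(t,\sigma,\rho)$. The limit is the optimal success probability given all the data on two independent Galton–Watson trees cut at depth $t$. We work on these trees and write $T_w$ for the subtree at $w$.

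Revealing all the $z_w$ of an intermediate cohort can only help, and makes earlier data irrelevant. So $\mathrm{Acc}$ is nonincreasing in $t$, and
$$\mathrm{Acc}_N(t,\sigma,\rho)\le\mathrm{Acc}(d,\sigma,\rho)+4d\Delta^{2d}/N\qquad(t\ge d).\tag{1}$$

Constants may depend on the model, but never on $\sigma$. They do not depend on $t$ unless this is indicated.

## 4 Decoupled Estimation with Side Information

### 4.1 Folding-In and Error Propagation

Cut a tree at a fixed depth, and suppose that some vertices at that depth are *available*, with estimates $\tilde\xi_c$. Call the available vertices *reachable*. Call a higher vertex $w$ reachable if it has at least $r_w$ reachable children.

*Folding-in* works upward. At a reachable $w$ it takes the first $r_w$ reachable children and solves $\langle\tilde\xi_w,\tilde\xi_c\rangle=y_{wc}$ for the hidden part of $\tilde\xi_w$. The run is *$\tau$-regular* if each matrix with columns $P_w\tilde\xi_c$ has least singular value at least $\tau$. The errors $d_w=\tilde\xi_w-\xi_w$ satisfy
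$$d_w\in E_w,\qquad\langle d_w,\tilde\xi_c\rangle=\sigma g_{wc}-\langle\xi_w,d_c\rangle .\tag{2}$$
By induction, a $\tau$-regular run has
$$\max_w|d_w|\le CZ,\qquad Z=\sum_{c\text{ available}}|d_c|+\sigma G,\qquad G=\sum_e|g_e|,\tag{3}$$
where $C$ depends on $\tau$ and the depth.

Regularity is likely. If $\tau$ is small, then with probability close to one every matrix formed from $r_w$ true vectors $P_w\xi_c$ has least singular value at least $2\tau$. On that event, the same induction shows that the run is $\tau$-regular once $Z$ is small.

The constant in (3) grows with the depth, so this bound does not give stability.

### 4.2 A Stable Decoupled Solution

Algorithm 1 uses redundant ratings to reduce the inherited error. It runs in cycles of $D=L+1+2m$ cohorts, with $L$ odd, and needs profiles that store the top $D$ levels of a tree. Its parameters and weights are constructed in Section 5.3. We state it for users; items are symmetric.

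> **Algorithm 1.** Screening, Debiasing and Averaging
>
> **Input:** the top $D$ levels of $T_o$, and estimates with error level $\eta$ for the available users at depth $D$.
>
> 1. *Screening.* For each user at depth $L+1$, fold in from depth $D$, once with all available estimates and once with each of them withheld. Keep the first result if every run reaches the user, is regular, and agrees with it to within $\Gamma\eta$.
> 2. *Debiasing.* Replace each kept estimate by the conditional mean of the true factor given that estimate. Fold in the items at depth $L$, and keep those with a regular run.
> 3. *Averaging.* Fold in from depth $L$ up to $o$, obtaining $\tilde\xi$. With $a$ ranging over an orthonormal basis of $E_1$, set
> $$\hat\xi_o=\tilde\xi_o+\sum_a a\sum_{wc}\omega^a_{wc}(\tilde\xi)\big(y_{wc}-\langle\tilde\xi_w,\tilde\xi_c\rangle\big).$$
>
> **Output:** $\hat\xi_o$, or "unavailable" if a test fails.

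Averaging contracts independent, centered errors. Debiasing makes the errors centered, and screening controls their fourth moment, which bounds the nonlinear terms.

## 5 Analysis of Recovery Error

Define
$$F_i(x)=\Pr\big(\mathrm{Bin}(K_i,x)\ge r_i\big),\qquad\Psi(p)=\int_0^{p_2}F_1+\int_0^{p_1}F_2-p_1p_2 .$$
A *fixed point* is a pair $p\in[0,1]^2$ with $p_1=F_1(p_2)$ and $p_2=F_2(p_1)$. The fixed points are totally ordered. Among those that maximize $\Psi$, let $\underline p$ be the least and $\bar p$ the greatest.

**Theorem 5.1.** *In the large-cohort model of Section 3, the following hold.*

*(a) For every $\epsilon>0$ there is $C$ such that, for all $t$ and $\sigma$,*
$$\mathrm{Acc}(t,\sigma,C\sigma)\ge\underline p_1\underline p_2-\epsilon .$$

*(b) For every $\epsilon>0$ there are $\kappa>0$ and $\lambda>1$ such that, for all $t$ and $\sigma$,*
$$\mathrm{Acc}\big(t,\sigma,\kappa\min\{1,\lambda^t\sigma\}\big)\le\bar p_1\bar p_2+\epsilon .$$

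*(c) For every $C$,*
$$\lim_{t\to\infty}\limsup_{\sigma\to0}\mathrm{Acc}(t,\sigma,C\sigma)\le\underline p_1\underline p_2 .$$

By (a) and (c), the sustainable fraction is exactly $\underline p_1\underline p_2$. When the maximizer is unique, (b) shows that the remaining predictions eventually have errors of constant size.

For finite cohorts, (a) applies for $t$ up to a constant multiple of $\log N$. By (1), the failure in (b) persists at all later times once $N$ exceeds a fixed power of $2/\sigma$.

### 5.1 Three Elementary Facts

**(P) Perturbation.** Put $\psi(x)=\Psi(x,F_2(x))$. Then
$$\psi'(x)=F_2'(x)\big(F_1(F_2(x))-x\big),$$
and $F_2'>0$ on $(0,1)$. So the maximizers of $\psi$ on $[0,1]$ are the first coordinates of the maximizing fixed points. Now replace $F_i$ by $(1-\epsilon')F_i$, or by $\epsilon'+(1-\epsilon')F_i$. Since $\psi$ changes uniformly little, every limit of maximizing fixed points as $\epsilon'\to0$ is a maximizing fixed point of the original model.

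**(G) General position.** Let $b\in E_i$ with $|b|\ge\kappa_1>0$, and take $\Delta$ independent factors of type $\bar i$, projected onto $E_i$. The probability that $b$ is within $\kappa_0$ of the span of some fewer than $r_i$ of them tends to zero with $\kappa_0$, uniformly in $b$. This holds for Gaussian vectors by rotation invariance, and follows for our vectors by absolute continuity.

**(S) Smooth selection.** Suppose that a semialgebraic condition has a solution for each parameter in a semialgebraic set $U$. Then it has a solution map that is smooth on an open subset of $U$ with Lebesgue-null complement in $U$ [17]. For a parameter with a density, there is therefore a smooth cutoff $0\le\chi\le1$, compactly supported in that subset. It can be taken equal to one on an open set carrying all but an arbitrarily small part of the probability of $U$.

Similarly, as $\mu_i$ is continuous almost everywhere, there is a smooth compactly supported $\beta_i$ with $\beta_i^2\le\mu_i$ almost everywhere and $\int\beta_i^2$ arbitrarily close to one.

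### 5.2 The Linearized Problem

Let the trees be infinite. We also allow each vertex to be *pinned*, independently with probability $\epsilon'\in[0,1)$ and possibly depending on its own $z_w$. A pinned vertex has $E_w=\{0\}$ and $r_w=0$. In Lemma 5.2, $F_i$ then stands for $\epsilon'+(1-\epsilon')F_i$.

The linearized rating map $J$, from the Hilbert sum $\bigoplus_wE_w$ to $\ell^2(\text{edges})$, is bounded. It and its adjoint are
$$(JX)_{wc}=\langle X_w,\xi_c\rangle+\langle\xi_w,X_c\rangle,\qquad(J^*\omega)_w=\sum_{c\sim w}\omega_{wc}P_w\xi_c .$$
A *flex* is an element of $\ker J$, and a *stress* is an element of $\ker J^*$.

Using only the tree $T_w$, let $V_w$ be the set of $a\in E_w$ with $a\mathbf 1_w\in\operatorname{ran}J^*$, and let $H_w$ be the set of values of flexes at $w$. Call $w$ *anchored* if $V_w=E_w$, and *firm* if $H_w=\{0\}$.

**Lemma 5.2.** *Almost surely, $V_w$ is spanned by the $P_w\xi_c$ of the anchored children, and $H_w$ is the subspace of $E_w$ orthogonal to the factors of the firm children. Each of the two properties holds at $w$ exactly when it holds for at least $r_w$ children. The anchoring probabilities of the two types are $\underline p$. The firmness probabilities form a maximizing fixed point.*

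*Proof.* For a child $c$, the spaces $V_c$ and $H_c$ are independent of $\xi_w$, which has a density. So almost surely $P_c\xi_w\in V_c$ only if $c$ is anchored, and $\xi_w\perp H_c$ only if $c$ is firm. This gives the two descriptions. Any $r_w$ or fewer of the vectors $P_w\xi_c$ are linearly independent, which gives the recursion. Both pairs of probabilities are thus fixed points.

*Dimensions.* Join a user tree and an independent item tree by an edge $e_0$. The branches at an endpoint of $e_0$ are exchangeable, so the joined tree satisfies the mass-transport principle for edges [18].

Consider a closed subspace defined without reference to the root, with projection $\Pi$. Set its dimension to be $\mathbb E\,\Pi_{e_0e_0}$ for a space of edge functions, and $\mathbb E\sum_{w\in e_0}\operatorname{tr}\Pi_{ww}/\deg w$ for a space of vertex functions. By mass transport these are von Neumann dimensions [18, Sec. 5]. In particular, nested subspaces of equal dimension coincide, and rank–nullity holds with the closure of the range. Hence
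$$\dim\ker J=\Theta-1+\dim\ker J^*,\qquad\Theta=\sum_i\mathbb E\frac{r_w}{K_i+1},\tag{4}$$
where $w$ has type $i$ in the $i$th term.

*Markings.* A marking of directed edges is *consistent* if $w\to w'$ is marked exactly when at least $r_w$ of the other edges entering $w$ are marked. Anchoring and firmness, applied to the branch at $w$ away from $w'$, give consistent markings.

Every fixed point $p$ also gives one. Mark the inward edges at depth $h$ independently with probabilities $p_i$, apply the rule, and let $h\to\infty$. The marked branches remain exchangeable, so mass transport still holds.

For $w\in e_0$ of type $i$, the number $n_w$ of marked entering edges is $\mathrm{Bin}(K_i+1,x)$ with $x=p_{\bar i}$. Differentiating in $x$ verifies that
$$\mathbb E\frac{r_w\mathbf 1[n_w>r_w]}{K_i+1}=xF_i(x)-\int_0^xF_i,\qquad\mathbb E\frac{(r_w-n_w)_+}{K_i+1}=\mathbb E\frac{r_w}{K_i+1}-x+\int_0^xF_i .\tag{5}$$

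*Stresses.* The *core* of a marking consists of the edges marked in both directions, and has density $p_1p_2$. The map $J^*$ sends functions on the core into $\bigoplus_{n_w>r_w}E_w$. By (5), the stresses supported on the core have dimension at least $\Psi(p)$.

Now take the anchoring marking. A stress that is nonzero on an edge shows that both ends are anchored in their branches. Conversely, every core edge carries a stress. If $n_w>r_w$, then each marked edge $c\to w$ is a core edge. Restricting a stress through it to that edge and the branch behind $c$ gives a function on the core whose image is a nonzero multiple of $P_w\xi_c\mathbf 1_w$.

These images span $E_w\mathbf 1_w$. So the range is dense, and $\dim\ker J^*$ equals the value of $\Psi$ at the anchoring probabilities. They therefore maximize $\Psi$.

For any maximizer $p$, the stresses on its core have full dimension. Its core thus supports every stress and contains the anchoring core. Comparing densities shows that the anchoring probabilities are the least maximizer.

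*Flexes.* Take the firmness marking, with probabilities $p$. Let $\tilde H_w\subseteq E_w$ be the subspace orthogonal to $\xi_c$ for all marked $c\to w$. It has dimension $(r_w-n_w)_+$, and every flex lies in $\bigoplus\tilde H_w$.

If an edge $e$ is unmarked in both directions, flexes of its two branches can be scaled to form a flex of the whole tree in which each side contributes $\pm1$ to $(JX)_e$. One side alone lies in $\bigoplus\tilde H_w$ and has image $\mathbf 1_e$. By (5),
$$\dim\ker J\le\dim\bigoplus\tilde H_w-(1-p_1)(1-p_2)=\Theta-1+\Psi(p).$$
By (4), $p$ is a maximizer. ∎

### 5.3 Stability

A *$(q,\eta)$-estimate* of $w$ consists of an observable event $\Lambda_w$ of probability $q$, on which $w$ is available, and an estimate with $\mathbb E[|\hat\xi_w-\xi_w|^2;\Lambda_w]\le\eta^2$. We can lower $q$ by discarding estimates at random.

**Proposition 5.3.** *Suppose $\underline p_1>0$, and let $\epsilon>0$. There are $q\in(\underline p_1-\epsilon,1)$, depending only on $\epsilon,F_1,F_2$, an even $D$, and constants $\eta_0>0$ and $C\ge1$, with the following property. Let $\sigma\le\eta\le\eta_0$. Suppose that the users at depth $D$ below a user $o$ have $(q,\eta)$-estimates. Suppose also that the triples $(z_c,\Lambda_c,\hat\xi_c)$ are i.i.d. and independent of the other variables in the top $D$ levels. Then $o$ has a $(q,\eta/2+C\sigma)$-estimate.*

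*Proof.* Form a *muted* tree by deleting all children of each vertex independently with probability $\epsilon'>0$. This replaces $F_i$ by $(1-\epsilon')F_i$. Let $(x_1,x_2)$ be its anchoring probabilities. By Lemma 5.2 and (P), we have $x_1>\max\{0,\underline p_1-\epsilon\}$ for small $\epsilon'$.

With $F=F_1\circ F_2$, we have $F_2(x_1)>x_2$ and $F(x_1)>x_1$. Choose $0<q'<q<x_1$ so close to $x_1$ that $q>\underline p_1-\epsilon$ and $F(q')>x_1$. The iterates $F^m(q')$ and $F^m(q)$ interlace, so they increase to a common limit above $x_1$.

*Screening.* A user $2m$ levels above the estimates is reachable with probability $F^m(q)$. Call it *fragile* if it is reachable but withholding some single estimate makes it unreachable. Discarding each estimate with probability $1-q'/q$ gives
$$\Pr(\text{fragile})\le\frac{F^m(q)-F^m(q')}{1-q'/q}\longrightarrow0 .$$
Fix $m$ so that the user is reachable and not fragile with probability above $x_1$.

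Here $\mathbb EZ^2\le C\eta^2$. By Section 4.1 and Markov's inequality, Step 1 accepts with probability above $x_1$ if $\tau$ is small, $\Gamma$ is large and $\eta_0$ is small. Lower this probability to $x_1$.

Let $Z_{-c}$ be $Z$ without the term of $c$. On acceptance the error is at most $CZ$, and it is also at most $\Gamma\eta+CZ_{-c}$ for every available $c$. Its fourth power is therefore at most
$$C\sum_{c\text{ available}}|d_c|^2(\eta+Z_{-c})^2+C\sigma^2G^2Z^2 .$$
Given the shape of the tree, the term of $c$ is independent of $Z_{-c}$. So the expectation is at most $C\eta^4$.

*Debiasing.* Replace each screened estimate by $\mathbb E[\xi_c\mid\hat\xi_c,\Lambda_c]$. By Jensen's inequality this multiplies the fourth-moment bound by at most $16$.

Fold in the parent item $w$. Since $F_2(x_1)>x_2$, a small regularity threshold and a small $\eta_0$ give acceptance probability above $x_2$. Lower it to $x_2$. Acceptance depends only on $K_w$ and the children's estimates, so it is independent of $z_w$. By (2), on acceptance,
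$$\mathbb E[d_w\mid z_w,\Lambda_w]=0,\qquad\mathbb E[|d_w|^4\mid z_w,\Lambda_w]\le C_2^2\eta^4.\tag{6}$$
The constant $C_2$ is fixed before $L$ is chosen.

*Averaging.* Put $\delta=1/(16B^2C_2)$. The items at depth $L$ are available independently with probability $x_2$. These events are independent of the tree and all the $z_w$ down to that depth. By Lemma 5.2, the same holds for the events that these items are anchored in their muted subtrees. We may thus couple the two families of events so that they coincide.

With probability $x_1$ the root is anchored in the muted tree. For each basis vector $a$ there is then a square-summable $\omega^a$ with $J^*\omega^a=a\mathbf 1_o$. Keep only the component of its support that contains $o$. Every vertex of this component is anchored, so those of depth at most $L$ are reachable.

Truncate $\omega^a$ at depth $L$. By square-summability, if $L$ is large then with probability above $q$ the root is reachable and there are weights on its reachable subtree with
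$$(J^*\omega^a)_w=a\mathbf 1[w=o]\quad(\operatorname{depth}w<L),\qquad\sum_a\sum_{wc:\ \operatorname{depth}c=L}(\omega^a_{wc})^2\le\delta .\tag{7}$$

There are finitely many possible subtrees, and (7) is semialgebraic in the factors. Apply (S) and multiply the solution by its cutoff. This gives smooth compactly supported functions $\omega^a(\cdot)$. They obey the inequality in (7) everywhere, and the equations on an open set $O$ that contains the true factors with probability above $q$.

Step 3 accepts if the root is reachable, the run is regular, and $\tilde\xi\in O$. For a small regularity threshold and small $\eta_0$, this has probability above $q$. Lower it to $q$.

Write $\tilde J$ for $J$ evaluated at $\tilde\xi$. Then
$$y_{wc}-\langle\tilde\xi_w,\tilde\xi_c\rangle=\sigma g_{wc}-(\tilde Jd)_{wc}+\langle d_w,d_c\rangle .$$
Insert this in Step 3. The equations in (7) cancel $d_o$ and all the other first-order terms above depth $L$. Using (3), with $Z$ now referring to the top $L$ levels, and the smoothness of the weights, we obtain
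$$\langle a,\hat\xi_o-\xi_o\rangle=-\sum_{wc:\ \operatorname{depth}c=L}\omega^a_{wc}(\xi)\langle\xi_w,d_c\rangle+O(\sigma G+Z^2).$$
Given the $z_w$ down to depth $L$ and the available set, the summands are independent and centered by (6). Also $\mathbb EZ^4=O(\eta^4)$. The $L^2$ norm of the error on acceptance is therefore at most
$$B\sqrt{C_2\delta}\,\eta+C_L(\sigma+\eta^2).$$
The first term is $\eta/4$. Taking $\eta_0\le1/(4C_L)$ completes the proof. ∎

*Proof of Theorem 5.1(a).* We may assume $\underline p_1\underline p_2>0$. For small $\sigma$, start from the warm cohort and iterate Proposition 5.3 with $\eta=2C\sigma$. Do the same for items. In every cohort divisible by both periods, users and items then have estimates with error level $O(\sigma)$, available with probabilities above $\underline p_1-\epsilon$ and $\underline p_2-\epsilon$.

Project the estimates onto the ball of radius $B$, predict their inner product, and apply Markov's inequality. Monotonicity in $t$ covers the other cohorts. For $\sigma$ bounded below, the prediction $\hat y=0$ suffices. ∎

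### 5.4 Instability

We reveal extra information to the recommender, and show that the factor still has small Fisher information in some direction.

**Definition 5.4.** The users of a cohort are *$(q,I)$-loose* if such a user $c$ has a $\sigma$-field $\mathcal G_c$, built from $T_c$ and independent coins, that contains all the data on $T_c$ and one of two labels.

- The label *known* has probability at most $q$. In this case $\mathcal G_c$ determines $\xi_c$.
- The label *loose* comes with a set $Q_c$ of fewer than $r_1$ children and with their factors. Let $H_c\ne\{0\}$ now denote the subspace of $E_1$ orthogonal to these factors. There is a random vector $S_c\in H_c$ such that, for every $C^1$ function $\phi$,
$$\mathbb E[P_{H_c}\nabla\phi(\xi_c)\mid\mathcal G_c]=\mathbb E[S_c\phi(\xi_c)\mid\mathcal G_c],\qquad\mathbb E[|S_c|^2\mid\mathcal G_c]\le I.\tag{8}$$

For any $q>0$, cohort $1$ is $(q,C\sigma^{-2})$-loose. To see this, give the label loose, with $Q_c=\emptyset$, with probability $\beta_1^2(z_c)/\mu_1(z_c)$. Integration by parts against $\beta_1^2$ times the Gaussian likelihood gives the identity in (8), with $\mathbb E[|S_c|^2;\text{loose}]=O(\sigma^{-2})$. Then relabel as known the outcomes with an excessive conditional second moment, using Markov's inequality.

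**Proposition 5.5.** *Suppose $\bar p_1<1$, and let $\epsilon>0$. There are $q\in(0,\bar p_1+\epsilon)$, an even $D$ and a constant $C$ such that, if the users of cohort $t\ge1$ are $(q,I)$-loose, then those of cohort $t+D$ are $(q,I/2+C)$-loose.*

*Proof.* Consider an auxiliary infinite tree with pinning probability $\epsilon'>0$. For a small $\kappa_1$, include among its pinned vertices all those of type $i$ with $|P_{\bar i}\xi_w|<\kappa_1$. Let $(x_1,x_2)$ be its firmness probabilities. By Lemma 5.2 and (P), we have $x_1<\min\{1,\bar p_1+\epsilon\}$ for small $\epsilon'$.

Below, $F_i$ denotes the original function, so that $F_1(x_2)<x_1$. Fix
$$q\in(F_1(x_2),x_1),\qquad\gamma=\frac{q-F_1(x_2)}2,\qquad\delta=\frac{\gamma}{24B^2}.$$

Let $D=L+1$ with $L\ge3$ odd. In the actual tree of a user $o$, call the vertices of depth at most $L$ *inner*. The users $c'$ at depth $L+1$ carry labels. For a loose $c'$ with parent $c$, put $b_{c'}=P_{H_{c'}}\xi_c$, which is almost surely nonzero.

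A *witness* consists of a set $Q$ of fewer than $r_1$ children of $o$, and of vectors $X^a_w\in E_w$ on the inner vertices, for each $a$ in an orthonormal basis of $E_1$. With $H\subseteq E_1$ the subspace orthogonal to the factors in $Q$, we require:

1. $X^a_o=P_Ha$, and $X^a$ vanishes on $Q$;
2. $JX^a=0$ on inner edges, and $\langle X^a_c,\xi_{c'}\rangle=0$ for every known $c'$ with parent $c$;
3. $\sum_a\sum_{c'\text{ loose}}|X^a_c|^2/|b_{c'}|^2\le\delta$.

*Witnesses exist.* Call an item $c$ at depth $L$, with parent $w$, *slack* if three conditions hold:

- it has fewer than $r_2$ known children;
- $P_2\xi_w$ is at distance at least $\kappa_0$ from the span of their projected factors;
- $|b_{c'}|\ge\kappa_0$ for all its loose children.

Given the inner tree, these events are independent. If neither $c$ nor $w$ is pinned, (G) bounds the conditional probability below by $1-F_2(q)-o(1)$ as $\kappa_0\to0$. This bound does not depend on how the labels were produced.

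Fix $\kappa_0$ so that the bound exceeds $1-F_2(x_1)$. The latter is the conditional probability that $c$ has fewer than $r_2$ firm children in the auxiliary tree. We can therefore couple the two trees so that they share their inner part, and every non-firm $c$ at depth $L$ with an unpinned parent is slack.

Treat $o$ as unpinned. With probability $1-F_1(x_2)$ it has fewer than $r_1$ firm children; let $Q$ be their set. Lemma 5.2 supplies flexes $X^a$ satisfying condition 1. We change them at depth $L$ only.

If $c$ is firm or its parent $w$ is pinned, then $\langle X^a_w,\xi_c\rangle=0$, and we put $X^a_c=0$. Otherwise $c$ is slack. We then choose $X^a_c\in E_2$ orthogonal to its known children, with
$$\langle\xi_w,X^a_c\rangle=-\langle X^a_w,\xi_c\rangle,\qquad|X^a_c|\le B|X^a_w|/\kappa_0 .$$
Condition 2 holds. The sum in condition 3 is at most
$$\Delta^2B^2\kappa_0^{-4}\sum_a\sum_{\operatorname{depth}w=L-1}|X^a_w|^2,$$
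which tends to zero almost surely in the auxiliary tree. So we can fix $L$, independently of $t$ and $\sigma$, such that a witness exists with probability at least $1-q+\gamma$.

*The new label.* There are finitely many possibilities for the tree down to depth $L+2$, the labels, and the sets $Q_{c'}$. For each of them, the existence of a witness with a given $Q$ is a semialgebraic condition. Its parameters are the inner factors and the revealed factors, and do not include the factors of the loose $c'$.

Choose the first $Q$ that works and apply (S). This gives smooth witnesses and cutoffs $\chi_Q$ with disjoint supports. Before conditioning on the labels, the factors have a fixed density. So the cutoffs can be chosen once for all label distributions, losing probability at most $\gamma/3$.

Put $W_Q=\chi_Q\prod_{w\text{ inner}}\beta(z_w)$. Give $o$ the label loose, with set $Q$, with probability $W_Q^2/\prod_{w\text{ inner}}\mu(z_w)$, and the label known otherwise. A suitable choice of the $\beta_i$ loses at most another $\gamma/3$.

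Let $\mathcal G_o$ contain:

- the shape of the tree and all the $\mathcal G_{c'}$;
- the side information of the inner vertices;
- the noiseless ratings and the noise variables down to depth $L+1$;
- the new label, together with either the factors in $Q$ or $\xi_o$.

*The new score.* Extend the witness by zero on known $c'$, and on loose $c'$ by
$$X^a_{c'}=-\langle X^a_c,\xi_{c'}\rangle\,b_{c'}/|b_{c'}|^2\in H_{c'} .$$
Differentiation along $X^a$ now annihilates every noiseless rating, all side information, and the factors in $Q$. Let $\zeta$ be a smooth function of these quantities, with bounded derivatives.

Condition on the shape, the noise variables and the $\mathcal G_{c'}$. Integrate by parts in the inner hidden coordinates, and use (8) at each loose $c'$. Writing $\mathbf 1_Q$ for the indicator of the new label, we get
$$\mathbb E\big[\mathbf 1_Q\,\zeta\,\langle P_Ha,\nabla\phi(\xi_o)\rangle\big]=\mathbb E\big[\mathbf 1_Q\,\zeta\,\phi(\xi_o)S^a\big],$$
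where
$$S^a=-\frac{\operatorname{div}(W_Q^2X^a)}{W_Q^2}+\sum_{c'\text{ loose}}Y^a_{c'},\qquad Y^a_{c'}=\langle X^a_{c'},S_{c'}\rangle+\frac{\langle X^a_c,b_{c'}\rangle}{|b_{c'}|^2}.$$
The divergence is over the inner hidden coordinates. Thus $S_o=P_H\sum_aS^aa$ satisfies the identity in (8).

The first term of $S^a$ contributes the integral of $(W_Q\operatorname{div}X^a+2X^a\cdot\nabla W_Q)^2$ to the second moment. This is bounded by a constant.

Given also the inner variables and the new label, the $Y^a_{c'}$ are independent. They are centered by (8), and their second moments are at most $2(B^2I+1)|X^a_c|^2/|b_{c'}|^2$. By condition 3,
$$\mathbb E[|S_o|^2;\text{loose}]\le C+4\delta(B^2I+1).$$
Relabel as known the outcomes on which $\mathbb E[|S_o|^2\mid\mathcal G_o]$ exceeds $3/\gamma$ times this bound. This loses at most $\gamma/3$, so the label known has probability at most $q$. By the choice of $\delta$, the remaining outcomes satisfy (8) with $I/2+C'$ in place of $I$. ∎

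*Proof of Theorem 5.1(b).* If one $\bar p_i$ equals one, so does the other, and there is nothing to prove. Otherwise iterate Proposition 5.5 from cohort $1$, for users and for items. Along an arithmetic progression of cohorts, both types are loose with $q_i<\bar p_i+\epsilon$ and
$$\sqrt I\le C(1+\lambda^{-t}/\sigma)$$
for some $\lambda>1$.

The test user $u$ and item $v$ are both known with probability at most $q_1q_2$. Suppose that $u$ is loose. Take a smooth increasing $\varphi$ with $\varphi'\ge1$ on $[-\rho,\rho]$ and $|\varphi|\le2\rho$. Condition on $\mathcal G_u$, on everything in $T_v$, and on the test noise $g$. This fixes $\hat y$. Applying (8) to $\xi\mapsto\varphi(\langle\xi,\xi_v\rangle+\sigma g-\hat y)$ gives
$$|P_{H_u}\xi_v|\,\Pr(|y-\hat y|\le\rho\mid\cdot)\le2\rho\sqrt I .$$
By (G), for a small fixed $\kappa_0$, the probability that $u$ is loose and $|P_{H_u}\xi_v|<\kappa_0$ is at most $\epsilon$. The same argument applies to $v$. Hence
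$$\mathrm{Acc}(t,\sigma,\rho)\le q_1q_2+2\epsilon+4\rho\sqrt I/\kappa_0 .$$
Take $\rho=\kappa\min\{1,\lambda^t\sigma\}$ with $\kappa$ small, rescale $\epsilon$, and use monotonicity in $t$. ∎

*Proof of Theorem 5.1(c).* Extend the two test trees to infinite depth. If $u$ is not anchored, then almost surely $P_1\xi_v\notin V_u$. By the Hahn–Banach and Riesz theorems, the functional $X\mapsto\langle X_u,\xi_v\rangle$ on $T_u$ is then not bounded by any multiple of $\|JX\|$. The same holds for $v$.

Fix $\epsilon,\delta>0$, and let $e_0=uv$. Finitely supported fields are dense, so the following holds for large $t$. With probability at least $1-\underline p_1\underline p_2-\epsilon$, there is a field $X$ supported above the warm cohort with
$$(JX)_{e_0}=1,\qquad\sum_{e\ne e_0}(JX)_e^2\le\delta^2 .$$
Use (S) to choose $X$ smoothly. As above, accept with probability $W^2/\prod\mu(z_w)$, where $W=\chi\prod\beta(z_w)$, losing at most another $\epsilon$.

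Integrate the derivative of $\varphi(y-\hat y)$ along $X$ by parts, holding the observed ratings fixed. The Gaussian likelihood contributes $\sigma^{-1}\sum_{e\ne e_0}g_e(JX)_e$, whose second moment on acceptance is at most $\delta^2/\sigma^2$. The factor $W^2$ and the divergence of $X$ contribute a constant $C_t$. Therefore
$$\mathrm{Acc}(t,\sigma,C\sigma)\le\underline p_1\underline p_2+2\epsilon+2C\sigma(C_t+\delta/\sigma).$$
Let $\sigma\to0$, then $t\to\infty$, and finally $\epsilon,\delta\to0$. ∎

## 6 Cold-Start Scenarios

### 6.1 A Fixed Number of Ratings

**Corollary 6.1.** *In the large-cohort model, suppose that $K_i=k_i\ge r_i$ is constant, and put*
$$\Theta=\frac{r_1}{k_1+1}+\frac{r_2}{k_2+1}.$$
*If $\Theta<1$, then $\underline p=\bar p=(1,1)$. If $\Theta>1$, then $\underline p=\bar p=(0,0)$. If $\Theta=1$, then $\underline p=(0,0)$.*

*Proof.* If $k_1=k_2=1$, then $\Theta=1$ and $\psi\equiv0$, so $\underline p=(0,0)$.

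Otherwise $F=F_1\circ F_2$ is the mean of a monotone Boolean function of $k_1k_2\ge2$ independent bits, and this function depends on all of them. It is not affine, so the Efron–Stein inequality is strict. With Russo's formula this gives the Moore–Shannon inequality
$$F(x)(1-F(x))<x(1-x)F'(x)\qquad(0<x<1).$$
Every interior fixed point thus has $F'>1$ and is a strict local minimum of $\psi$. It remains to compare $\Psi(0,0)=0$ with $\Psi(1,1)=1-\Theta$. ∎

Extra ratings can be ignored, so the negative conclusions also hold when some $k_i<r_i$.

Without side information and with $k_1=k_2=k$, stability holds exactly when $k\ge2r$. For $\sigma=0$, by contrast, (2) shows that folding-in is exact when $k\ge r$.

The threshold depends on side information only through $r_1$ and $r_2$. Features that determine a coordinate exactly lower it. Features that are only correlated with the hidden coordinates, however strongly, change the constants but not the threshold.

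### 6.2 Newcomers Without Ratings

Take $r=2$ with no side information. Let a fraction $\theta$ of the newcomers have no ratings, and let the others have four. The fixed points are symmetric, and
$$\Psi(x,x)=x^2\Big[(1-\theta)\big(4x-4x^2+\tfrac65x^3\big)-1\Big].$$
The cubic has its maximum on $[0,1]$, about $1.256$, at $x\approx0.760$. As $\theta$ passes the critical value $\theta_c\approx0.204$, the sustainable fraction drops discontinuously from about $0.577$ to zero. Beyond that point, almost all predictions eventually fail, including those for newcomers who supplied four ratings.

### 6.3 Revising the Old Estimates

Let cohort $t$ have $(r+1)^tN$ users and as many items, with no side information. Each newcomer has $r+1$ partners. The pairing is uniformly random, subject to every member of the previous cohort being used $(r+1)^2$ times. For fixed $t$, the rating graph is locally a tree as $N\to\infty$, and the descendant trees are those of Section 3.

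**Theorem 6.2.** *In this growing system, in the limit $N\to\infty$, the following hold.*

*(a) If $r\ge3$, then for every $\epsilon>0$ there are $\kappa>0$ and $\lambda>1$ such that every decoupled recommender has $\Pr(|\hat y-y|\le\kappa\min\{1,\lambda^t\sigma\})\le\epsilon$ for all $t$ and $\sigma$.*

*(b) For every $r$ and $\epsilon>0$ there is $C$ such that a recommender using all ratings up to and including cohort $t$ achieves $\Pr(|\hat y-y|\le C\sigma)\ge1-\epsilon$ for all $t$ and $\sigma$.*

*Proof.* Part (a) follows from Theorem 5.1(b) and Corollary 6.1, since $\Theta=2r/(r+2)>1$.

For (b), consider the graph between the items of cohort $t$ and the users of cohort $t+1$. It is locally a tree in which users have $r$ children and items have $r^2+2r$. For this tree,
$$\Theta=\frac r{r+1}+\frac r{(r+1)^2}<1 .$$
So Proposition 5.3 applies to its items, with $q$ as close to one as we wish.

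Suppose that these items have $(q,\eta)$-estimates, with $\eta=C'\sigma$, computed from bounded neighborhoods in the earlier ratings. In the limit these neighborhoods are disjoint, so the independence hypothesis holds.

For a new user, apply the proposition $j$ times in the branch behind each partner. This gives independent revised estimates with error level $2^{-j}\eta+2C\sigma$. Now fold in the user. For $q$ near one we have $\Pr(\mathrm{Bin}(r+1,q)\ge r)>q$. So for small $\sigma$ we obtain a $(q,\eta')$-estimate with
$$\eta'\le C_3\big(2^{-j}\eta+2C\sigma+\sigma\big),$$
where $C_3\ge1$ does not depend on $j$.

Choose $j$ with $C_32^{-j}\le1/2$, and take $C'=2C_3(2C+1)$. Then $\eta'\le\eta$. The same argument, with the same $q$ and common constants, applies with the types exchanged. Induct on $t$ and conclude as in the proof of Theorem 5.1(a). ∎

## 7 Conclusions

We have determined when repeated decoupled estimation is stable in a random low-rank model with large cohorts. With a fixed number of ratings and no side information, decoupling keeps errors at the noise level exactly when each newcomer supplies at least $2r$ ratings. With at most $2r-2$, every decoupled recommender amplifies the noise exponentially. In the growing system of Section 6.3, revising old estimates restores stability with $r+1$ ratings.

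The results have limits. The positive guarantees hold with probability $1-\epsilon$ rather than in mean square, assume that the model is known, and have constants that we have not made explicit. For cohorts of size $N$, our stability proof covers a logarithmic number of rounds. Longer horizons, and partners chosen according to their factors, remain open.
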